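\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gen}{\mathit{Gen}_M}
\newcommand{\Lneq}{L^{\neq}_{un}}

\title{A Collision-Free Guarantee for Contrastive\\ Unsupervised Representation Learning}
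\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent class model of contrastive learning, a negative sample may come from the same class as the similar pair. The guarantee of Arora et al.\ (2019) pays for these collisions with an additive intraclass deviation term, and with coefficients that can grow exponentially in the number $k$ of negative samples. We remove both costs, using the same data and no further assumption. We train with the \emph{record loss}, a Riemann sum of the logistic loss whose expected value on colliding samples does not depend on the representation. Up to generalization error, its minimizer has average classification error at most $1+k\tau$ times the best collision-free contrastive loss in the function class, where $\tau$ is the probability that one negative sample collides. The logistic loss of the mean classifier obeys the same bound with an extra factor $O(R^2)$, where $R$ bounds the norm of the representations. We also reduce the exponential coefficients to polynomial ones for the original algorithm. Once $R^2$ is at least logarithmic in $k$ and $1/\tau$, a matching lower bound shows that these two results give, up to constants, all the coefficients that an algorithm selecting from the function class can achieve.
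\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the cost of choosing \emph{negative samples} at random. A contrastive learner sees a similar pair $(x,x^+)$ together with $k$ random points $x_1^-,\dots,x_k^-$. It typically fits a representation $f$ from a class $\gF$ by minimizing
\[
\E\Big[\ln\Big(1+\sum_{i=1}^k e^{-f(x)^T(f(x^+)-f(x_i^-))}\Big)\Big].
\]
\citet{Arora19} modeled similar points as independent draws from one \emph{latent class}. Their main theorem (Theorem 4.5 for $k=1$, and Theorems 6.1 and B.1 in general) bounds the downstream loss of the learned representation by
\begin{equation}\label{eq:old}
\alpha'\,\Lneq(f)+\beta'\,s(f)+\eta'\,\Gen\qquad\text{for every }f\in\gF .
\end{equation}
Here $\Lneq(f)$ is the contrastive loss against negatives from other classes only, $s(f)$ measures how much $f$ varies inside a class, and $\Gen$ is a generalization error.

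A negative from the class of $x$ is called a \emph{collision}, and collisions enter \eqref{eq:old} twice. They create the term $s(f)$, which can be arbitrarily large for a representation that separates all classes perfectly. They also divide each coefficient by the probability that none of the $k$ negatives collides, which is at most $e^{-k/n}$ for $n$ equally likely classes. Later analyses improved the coefficients and the generalization error, but their bounds for the learned representation keep either $s(f)$ or the full contrastive loss, collisions included (see Section~\ref{sec:related}). We ask whether a learner can compete with $\Lneq(f)$ alone. Our contributions are as follows.
\begin{enumerate}
\item We introduce the \emph{record loss} and prove a guarantee for its minimizer with no deviation term (Theorem~\ref{thm:main}). It holds for every $k$, every function class, and classes that overlap and have unknown, unequal probabilities. The coefficients grow at most linearly in $k$.
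\item We determine which pairs $(\alpha',\beta')$ are achievable in a bound of the form \eqref{eq:old}, up to constants and for representations whose norm is not too small. There are two optimal pairs. The record loss attains one, and a sharper analysis of the original algorithm attains the other (Theorems~\ref{thm:logistic} and~\ref{thm:lower}).
\item For classification among all $n$ equally likely classes, we bound the error by $2.3\,(\Lneq(f)+\Gen)$ for every $k\ge n$ (Theorem~\ref{thm:fixed}).
\end{enumerate}
Removing $s(f)$ requires changing the training loss. If performance is measured by the logistic loss of the mean classifier, rather than by classification error, it also costs a factor of order $R^2$. We show that both are necessary. Sections~\ref{sec:framework} and~\ref{sec:overview} present the setting and the results, Sections~\ref{sec:main} to~\ref{sec:ext} contain the analysis, and Section~\ref{sec:related} discusses earlier work.

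\section{Framework for Contrastive Learning}\label{sec:framework}

We use the data model of \citet{Arora19}. Let $\gF$ be a class of functions $f:\gX\to\R^d$ with $\|f(\cdot)\|\le R$, where $R\ge1$. We write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$, and $\ln_+=\max\{\ln,0\}$. The logistic loss is $\ell(v)=\ln(1+\sum_ie^{-v_i})$; Arora et al.\ use base $2$, which only rescales it. Every loss of an empty vector is $0$. Empirical minimizers are assumed to exist.

\subsection*{Latent Classes and Collisions}

Let $\gC$ be a finite or countable set of at least two classes, with probabilities $\rho(c)>0$. Each class $c$ has an arbitrary distribution $\gD_c$ on $\gX$. To generate a training tuple, draw $c_0,\dots,c_k$ independently from $\rho$, and then independently draw $x\sim\gD_{c_0}$ and $z_i\sim\gD_{c_i}$ for $0\le i\le k$. The positive sample is $z_0$ and the negatives are $z_1,\dots,z_k$. The classes are not revealed. The \emph{margins} of $f$ are
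\[
v_i=f(x)^T\big(f(z_0)-f(z_i)\big)\in[-2R^2,2R^2],\qquad 1\le i\le k .
\]
Let $I=\{i\ge1:c_i=c_0\}$ be the set of collisions and $J=|I|$. Split $v$ into $v^{=}=(v_i)_{i\in I}$ and $v^{\neq}=(v_i)_{i\notin I}$, and put
\[
\tau=\sum_c\rho(c)^2,\qquad \tau_k=\Prob[J\ge1],\qquad \tau'=\Prob[J=k].
\]
Note that $\E J=k\tau$ and $\tau'\le\tau$. The unsupervised loss is $L_{un}(f)=\E\,\ell(v)$. The two quantities in \eqref{eq:old} are
\[
\Lneq(f)=\E\big[\ell(v^{\neq})\mid J<k\big],\qquad s(f)=\frac1\tau\sum_c\rho(c)^2\,s_c(f),
\]
where $s_c(f)=\sqrt{\|\Sigma(f,c)\|_2}\;\E_{x\sim\gD_c}\|f(x)\|$ and $\Sigma(f,c)$ is the covariance of $f$ under $\gD_c$.

\subsection*{Supervised Tasks}

A task is a finite set $\gT\subseteq\gC$ with $|\gT|\ge2$. A labeled example consists of a uniform label $c\in\gT$ and a point $x\sim\gD_c$. With $\mu_c=\E_{x\sim\gD_c}f(x)$, the loss of the \emph{mean classifier} is
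\[
L^\mu_{sup}(\gT,f)=\frac1{|\gT|}\sum_{c\in\gT}\lambda^\mu_f(\gT,c),\qquad
\lambda^\mu_f(\gT,c)=\E_{x\sim\gD_c}\,\ell\Big(\big\{f(x)^T(\mu_c-\mu_{c'})\big\}_{c'\in\gT\setminus c}\Big).
\]
It upper bounds the logistic loss of the best linear classifier. The \emph{classification error} $\Err(\gT,f)$ is the infimum, over weights $W$ and biases $\mathbf b$, of the probability that the label is not the unique largest coordinate of $Wf(x)+\mathbf b$. A mistake has logistic loss at least $\ln2$, so $L^\mu_{sup}(\gT,f)\ge\ln2\cdot\Err(\gT,f)$.

\subsection*{Evaluation Metric for Representations}

\begin{definition}[Average task]
Let $Q=\{c_0,\dots,c_k\}$ be the set of distinct classes in a tuple. Let $\gD$ be the distribution on tasks given by
\[
\gD(\gT)=\frac{|\gT|\;\Prob[Q=\gT]}{(k+1)\,\omega},\qquad\text{where}\quad \omega=\frac{\E\big[|Q|\,\one\{|Q|\ge2\}\big]}{k+1}.
\]
We write $\gE(f)=\E_{\gT\sim\gD}\Err(\gT,f)$ and $\gL^\mu_{sup}(f)=\E_{\gT\sim\gD}L^\mu_{sup}(\gT,f)$.
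\end{definition}

For $k=1$ this is the average binary task of Arora et al. In general, let $\lambda(\gT,c)\ge0$ be any function that vanishes when $|\gT|=1$. The classes $c_0,\dots,c_k$ are exchangeable, and $1+J$ is the multiplicity of $c_0$ among them. Averaging over the index that plays the role of $0$ therefore counts each class of $Q$ once:
\begin{equation}\label{eq:sym}
\E\Big[\frac{\lambda(Q,c_0)}{1+J}\Big]=\frac1{k+1}\,\E\sum_{c\in Q}\lambda(Q,c)=\omega\;\E_{\gT\sim\gD}\Big[\frac1{|\gT|}\sum_{c\in\gT}\lambda(\gT,c)\Big].
\end{equation}
Taking $\lambda=\one\{|\gT|\ge2\}$ gives $\omega=\E[\one\{J<k\}/(1+J)]\ge1-\tau_k$. Our coefficients will be
\begin{equation}\label{eq:coef}
\alpha:=\frac{1-\tau'}{\omega}\le1+k\tau,\qquad\qquad \eta:=\frac1\omega\le\frac{1+k\tau}{1-\tau}.
\end{equation}
The inequalities hold because $1/\alpha=\E[\frac1{1+J}\mid J<k]\ge1/(1+\E[J\mid J<k])$ by Jensen's inequality, and $\E[J\mid J<k]\le\E J$. For $k=1$ we have $\alpha=1$ and $\eta=1/(1-\tau)$.

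\subsection*{Contrastive Learning Algorithm}

The logistic loss is the integral of $1/u$ from $1$ to $1+\sum_ie^{-v_i}$. We replace it by a lower Riemann sum.

\begin{definition}[Record loss]
For $v\in\R^m$ and a uniformly random permutation $\pi$ of $\{1,\dots,m\}$, let
\begin{equation}\label{eq:record}
r(v)=\E_\pi\sum_{j=1}^m\frac{e^{-v_{\pi(j)}}}{1+\sum_{i\le j}e^{-v_{\pi(i)}}}.
\end{equation}
The population record loss is $L_{rec}(f)=\E\,r(v)$, where $v$ is the vector of $k$ margins.
\end{definition}

Given a set $\gS$ of $M$ independent tuples, the algorithm returns a function $\widehat f\in\gF$ that minimizes the average of $r(v)$ over $\gS$. It needs no knowledge of $\rho$. One random permutation gives an unbiased estimate of $r(v)$ in $O(k)$ operations. We write $\widehat f_{un}$ for the output of the original algorithm, which minimizes the average of $\ell(v)$.

\section{Overview of Analysis and Results}\label{sec:overview}

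For one negative sample, the guarantee of Arora et al.\ reads
\[
\gL^\mu_{sup}(\widehat f_{un})\le\Lneq(f)+O\Big(\frac{\tau}{1-\tau}\Big)s(f)+\frac{\Gen}{1-\tau}\qquad\forall f\in\gF .
\]
Our main result deletes the middle term.

\medskip\noindent\textbf{Theorem \ref{thm:main}} \emph{(Informal binary version).}
\[
\gE(\widehat f)\le\Lneq(f)+\frac{\Gen}{1-\tau}\qquad\forall f\in\gF,
\]
\emph{and $\gL^\mu_{sup}(\widehat f)$ is at most $2R^2+2$ times the right side.}
\medskip

The reason is that $r$ depends only on the \emph{rank} of the positive sample after the scores are randomly perturbed. Among samples of its own class, the positive has a uniformly distributed rank whatever $f$ is. Competition inside a class thus contributes a constant, which does not affect the minimizer. Charging $H_j$ for being outranked $j$ times keeps the loss below the logistic loss, while keeping it sensitive to a wrong class when many negatives collide.

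Is the factor $R^2$ needed? For the mean classifier, Section~\ref{sec:optimal} describes the whole trade-off.

\medskip\noindent\textbf{Theorems \ref{thm:main}, \ref{thm:logistic} and \ref{thm:lower}} \emph{(Informal version). Let $\tau\le\frac12$ and $R^2\gtrsim\log(k/\tau)$. Some algorithm with output in $\gF$ guarantees $\gL^\mu_{sup}\le\alpha'\Lneq(f)+\beta's(f)+o(1)$ for all models with collision probability of order $\tau$ if and only if, up to constants,}
\[
\alpha'\gtrsim1+k\tau\qquad\text{\emph{and}}\qquad\frac{\alpha'}{R^2}+\frac{\beta'}{k\tau}\gtrsim1+k\tau .
\]

For $k>1$ our average task includes tuples with collisions, which Arora et al.\ discard. Nothing is lost by this change. Their Theorem B.1 states
\begin{equation}\label{eq:B1}
(1-\tau_k)\,\gL'(\widehat f_{un})\le(1-\tau')\Lneq(f)+O(k\tau)\,s(f)+\Gen
\end{equation}
for a weighted task average that satisfies $\gL'(f)\le\E[\lambda_f^\mu(Q,c_0)\mid J=0]$. Keeping only the event $J=0$ in \eqref{eq:sym} shows $(1-\tau_k)\gL'(f)\le\omega\gL^\mu_{sup}(f)$. Hence each of our bounds on $\omega\gL^\mu_{sup}$ also bounds the quantity $(1-\tau_k)\gL'$ in \eqref{eq:B1}.

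\section{Guaranteed Classification without Intraclass Deviation}\label{sec:main}

\subsection{Upper Bound using the Record Loss}

For a list $U$ of points, let $\gR_U(\gF)=\E\sup_{f\in\gF}\sum_{u\in U}\langle\sigma_u,f(u)\rangle$, with an independent uniform $\sigma_u\in\{\pm1\}^d$ for each entry. We view $\gS$ as a list of $M(k+2)$ points. Let $\gR^*_\gS(\gF)$ be the maximum of $\gR_U(\gF)$ over lists made of $Mk$ triples $(x,z_0,z_i)$ that occur in $\gS$, with repetition allowed. Throughout,
\begin{equation}\label{eq:gen}
\Gen=O\left(\min\Big\{\frac{R\sqrt k\;\gR_\gS(\gF)}{M},\ \frac{R\log^2(2RMk)\;\gR^*_\gS(\gF)}{M\sqrt k}\Big\}+R^2\sqrt{\frac{\log(2/\delta)}M}\right).
\end{equation}
The first expression in the minimum is that of \citet{Arora19}, and the second is that of \citet{Lei23}. Let $\kappa=2R^2+2$.

\begin{theorem}\label{thm:main}
For every $k\ge1$, with probability at least $1-\delta$, for all $f\in\gF$,
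\begin{align*}
\gE(\widehat f)&\le\alpha\,\Lneq(f)+\eta\,\Gen,\\
\gL^\mu_{sup}(\widehat f)&\le\kappa\,\big(\alpha\,\Lneq(f)+\eta\,\Gen\big),
\end{align*}
where $\alpha\le1+k\tau$ and $\eta\le(1+k\tau)/(1-\tau)$ are given by \eqref{eq:coef}.
\end{theorem}

\begin{remark}
The proof shows that one labeled example per class attains the first bound in expectation. If biases are not allowed, that bound holds with an extra factor $2$.
\end{remark}

We begin with two lemmas about the loss. We use the classical fact that if the $\xi_i$ are independent standard Gumbel variables, then $j$ maximizes $t_i+\xi_i$ with probability $e^{t_j}/\sum_ie^{t_i}$ \citep[see][]{Yellott77}.

\begin{lemma}\label{lem:rank}
Let $v\in\R^m$, let $\xi_0,\dots,\xi_m$ be independent standard Gumbel variables, and let $N=|\{i\ge1:\xi_i-v_i>\xi_0\}|$. Then $r(v)=\E H_N$.
\end{lemma}
\begin{proof}
Put $y_0=\xi_0$ and $y_i=\xi_i-v_i$. For fixed $\pi$, the $j$th summand of \eqref{eq:record} is the probability that $y_{\pi(j)}$ is a \emph{record}, meaning that it exceeds $y_0,y_{\pi(1)},\dots,y_{\pi(j-1)}$. So $r(v)$ is the expected number of records. Now condition on $y$ instead. Only the $N$ entries above $y_0$ can be records. They arrive in uniformly random order, so the $i$th of them to arrive is a record with probability $1/i$.
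\end{proof}

\begin{lemma}\label{lem:props}
For all $v,v'\in\R^m$ we have $r(v)\le\ell(v)$ and $|r(v)-r(v')|\le\|v-v'\|_\infty$. If $\min_iv_i\ge-2R^2$, then also $\ell(v)\le\kappa\,r(v)$.
\end{lemma}

The proof is in Appendix~\ref{app:props}. The Lipschitz property lets us use known generalization bounds, which do not require convexity.

\begin{lemma}[{\citealp[Lemma A.2]{Arora19}; \citealp[Section 4.2]{Lei23}}]\label{lem:gen}
Let $\psi:\R^k\to\R$ be $1$-Lipschitz for $\|\cdot\|_\infty$, let $L_\psi(f)=\E\,\psi(v)$, and let $\widehat f_\psi$ minimize the average of $\psi(v)$ over $\gS$. With probability at least $1-\delta$, we have $L_\psi(\widehat f_\psi)\le L_\psi(f)+\Gen$ for all $f\in\gF$.
\end{lemma}

Appendix~\ref{app:gen} explains how this form follows from the cited statements. Next we connect $r$ with supervised tasks. Draw $x\sim\gD_c$ and, independently, one example $z_{c'}\sim\gD_{c'}$ for each $c'\in\gT$. Define the \emph{one-shot loss}
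\[
L_{one}(\gT,f)=\frac1{|\gT|}\sum_{c\in\gT}\lambda^r_f(\gT,c),\qquad
\lambda^r_f(\gT,c)=\E\;r\Big(\big\{f(x)^T(f(z_c)-f(z_{c'}))\big\}_{c'\in\gT\setminus c}\Big),
\]
and its average $\gL_{one}(f)=\E_{\gT\sim\gD}L_{one}(\gT,f)$.

\begin{lemma}\label{lem:oneshot}
For every task $\gT$ and every $f\in\gF$,
\[
\Err(\gT,f)\le L_{one}(\gT,f)\qquad\text{and}\qquad L^\mu_{sup}(\gT,f)\le\kappa\,L_{one}(\gT,f).
\]
\end{lemma}
\begin{proof}
Consider the random classifier that gives class $c'$ the score $f(z_{c'})^Tf(x)+\xi_{c'}$, with independent Gumbel biases. Ties have probability zero. For a test point with label $c$, let $N$ be the number of classes that score higher than $c$. By Lemma~\ref{lem:rank},
\[
\Prob[N\ge1]\le\E H_N=\lambda^r_f(\gT,c).
\]
Averaging over $c$ bounds the expected error of this classifier, and hence the infimum $\Err(\gT,f)$. If the biases are omitted, a mistake means that some margin is nonpositive. Then $r\ge\frac12$ by Lemma~\ref{lem:rank}, which gives the factor $2$ in the remark.

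For the second claim, Jensen's inequality in the examples $z_{c'}$ and Lemma~\ref{lem:props} give
\[
\lambda_f^\mu(\gT,c)\le\E\;\ell\Big(\big\{f(x)^T(f(z_c)-f(z_{c'}))\big\}_{c'\in\gT\setminus c}\Big)\le\kappa\,\lambda^r_f(\gT,c).\qedhere
\]
\end{proof}

\subsection{Cancellation of Class Collisions}

Define $\Delta(f)=L_{rec}(f)-\E[H_{J+1}-1]$. The subtracted term depends only on $\rho$ and $k$. The following lemma is the main step.

\begin{lemma}\label{lem:collision}
For all $f\in\gF$,
\[
\omega\,\gL_{one}(f)\le\Delta(f)\le(1-\tau')\,\Lneq(f).
\]
\end{lemma}
\begin{proof}
Give each $z_i$ the perturbed score $y_i=f(x)^Tf(z_i)+\xi_i$, with independent Gumbel $\xi_i$. Let
\[
A=|\{i\in I:y_i>y_0\}|,\qquad B=|\{i\ge1:i\notin I,\ y_i>y_0\}| .
\]
By Lemma~\ref{lem:rank}, $L_{rec}(f)=\E H_{A+B}$. Given the classes and $x$, the scores $y_i$ with $i\in I\cup\{0\}$ are i.i.d.\ with a continuous law. Thus $A$ is uniform on $\{0,\dots,J\}$. Since $\frac1{J+1}\sum_{a=0}^JH_a=H_{J+1}-1$, we obtain
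\begin{equation}\label{eq:delta}
\Delta(f)=\E\big[H_{A+B}-H_A\big]=\E\sum_{i=1}^B\frac1{A+i}.
\end{equation}
For $i\ge1$ we have $i\le A+i\le(1+J)\,i$. Therefore
\[
\E\Big[\frac{H_B}{1+J}\Big]\le\Delta(f)\le\E H_B .
\]
On the right, Lemmas~\ref{lem:rank} and~\ref{lem:props} give $\E H_B=\E\,r(v^{\neq})\le\E\,\ell(v^{\neq})=(1-\tau')\Lneq(f)$.

On the left, condition on the classes and keep only the first negative from each class in $Q\setminus c_0$. This cannot increase $B$, so $\E[H_B\mid c_0,\dots,c_k]\ge\lambda^r_f(Q,c_0)$. Now \eqref{eq:sym} gives $\E[H_B/(1+J)]\ge\omega\gL_{one}(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:props} and~\ref{lem:gen}, with probability at least $1-\delta$,
\begin{equation}\label{eq:erm}
\Delta(\widehat f)\le\Delta(f)+\Gen\qquad\forall f\in\gF .
\end{equation}
Applying Lemma~\ref{lem:collision} on both sides and dividing by $\omega$ gives
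\begin{equation}\label{eq:one}
\gL_{one}(\widehat f)\le\alpha\,\Lneq(f)+\eta\,\Gen .
\end{equation}
Both claims now follow from Lemma~\ref{lem:oneshot}.
\end{proof}

\section{Optimal Guarantees}\label{sec:optimal}

\subsection{The Original Algorithm}

Theorem~\ref{thm:main} is false for $\widehat f_{un}$, as an example from \citet[Appendix C]{Arora19} shows. Take $n$ equally likely classes, each uniform on two points of its own. Let $\gF=\{0,f\}$, where $f$ maps the points of class $c$ to $Re_c$ and $Re_c/3$. Then $\Lneq(f)\le ke^{-R^2/9}$. With probability $1/(8n)$ we have $v_1=-2R^2/3$, so $L_{un}(f)\ge R^2/(12n)$, whereas $L_{un}(0)=\ln(k+1)$. For large $R$ and enough data, the original algorithm returns the zero function. In contrast, both bounds of Theorem~\ref{thm:main} tend to $0$ as $M\to\infty$ and then $R\to\infty$.

The original algorithm therefore needs a deviation term. It does not need exponential coefficients.

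\begin{theorem}\label{thm:logistic}
With probability at least $1-\delta$, for all $f\in\gF$,
\[
\gL^\mu_{sup}(\widehat f_{un})\le\alpha\,\Lneq(f)+\eta\,k\tau\,s(f)+\eta\,\Gen .
\]
If $\rho$ is uniform, the factor $k\tau$ in front of $s(f)$ may be replaced by $\min\{k\tau,\sqrt{k\tau}\}$.
\end{theorem}

We prove this in Appendix~\ref{app:logistic}. By Section~\ref{sec:overview}, it implies \eqref{eq:B1} for the logistic loss.

\subsection{Limitations of Every Algorithm}

Call an algorithm \emph{proper} if its output lies in $\gF$. It may be randomized, and it may know $\rho$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $n\ge2$ and $R^2\ge6\ln\max\{k,n\}$. There is a distribution $\rho$ on $3n$ classes, with $\frac1{4n}\le\tau\le\frac1n$, for which the following hold.
\begin{enumerate}
\item[(a)] There are class distributions and a function class $\gF=\{f_0\}$ such that $s(f_0)=0$ and
\[
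\gE(f_0)\ge\frac{1+k\tau}{200}\,\Lneq(f_0).
\]
\item[(b)] There are two choices of class distributions and a function class $\gF=\{f_1,f_2\}$ with this property. For every $M$ and every proper algorithm, there is $j\in\{1,2\}$ such that under the $j$th choice the output $\widetilde f$ satisfies, with probability at least $\frac12$,
\[
\gL^\mu_{sup}(\widetilde f)\ge\frac{1+k\tau}{2000}\Big(R^2\,\Lneq(f_j)+k\tau\,s(f_j)\Big).
\]
\end{enumerate}
\end{theorem}

Suppose that a proper algorithm guarantees $\gL^\mu_{sup}\le\alpha'\Lneq(f)+\beta's(f)+o(1)$ as $M\to\infty$, with probability greater than $\frac12$. Since $\Lneq$ is always positive, part (a) forces $\alpha'\ge(1+k\tau)/300$. Part (b) forces
\[
\alpha'\ge\frac{R^2(1+k\tau)}{2000}\qquad\text{or}\qquad\beta'\ge\frac{k\tau(1+k\tau)}{2000}.
\]
Up to constants, Theorem~\ref{thm:main} attains the first alternative with $\beta'=0$, and Theorem~\ref{thm:logistic} attains the second with $\alpha'\le1+k\tau$. Part (a) also shows that the coefficient in our bound on classification error has the optimal order.

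\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The idea is to build two models that generate the same unlabeled data but favor different representations. Put $m=\max\{k,n\}$, $p=1/(2m)$, $t=R^2/2$ and $\varepsilon=knp^2$.

\emph{Step 1 (two indistinguishable models).} For each $i\le n$ there are three points $x_i^0,x_i^1,x_i^2$ and three classes. In model $j\in\{1,2\}$ these are:
\begin{itemize}
\item a \emph{heavy} class of probability $1/n-p$, concentrated on $x_i^0$;
\item a \emph{pure} class of probability $p/4$, concentrated on $x_i^{3-j}$;
\item a \emph{mixed} class of probability $3p/4$, with mass $\frac23$ on $x_i^j$ and $\frac13$ on $x_i^{3-j}$.
\end{itemize}
We call the pure and mixed classes with the same index a \emph{couple}. Every class has probability at most $1/n$, and every heavy class has probability at least $1/(2n)$. Hence $\frac1{4n}\le\tau\le\frac1n$.

Given that $c_0$ is in couple $i$, the pair $(x,z_0)$ equals each of $(x_i^1,x_i^1)$ and $(x_i^2,x_i^2)$ with probability $\frac13$. It equals each of $(x_i^1,x_i^2)$ and $(x_i^2,x_i^1)$ with probability $\frac16$. This holds in both models. The negatives are independent draws from the marginal of the pair, so $\gS$ has the same law in both models.

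Take $3n$ orthonormal vectors $e_i,e_i',e_i''$. All three functions map $x_i^0$ to $\sqrt t\,e_i''$. For $j\in\{1,2\}$, let
\[
f_0(x_i^j)=\sqrt t\,e_i,\qquad f_j(x_i^j)=\sqrt t\,(e_i+e_i'),\qquad f_j(x_i^{3-j})=\sqrt t\,e_i .
\]
All norms are at most $R$. Exchanging the superscripts $1$ and $2$ exchanges the two models and the functions $f_1,f_2$. It thus suffices to compute in model~1.

\emph{Step 2 (the benchmark is small).} Let $f\in\{f_0,f_1\}$. We always have $f(x)^Tf(z_0)\ge t$. Consider a negative that does not collide. If its class does not form a couple with $c_0$, its score is $0$, so its margin is at least $t$.

If the two classes do form a couple, say the $i$th, its margin is nonnegative. Indeed, when $f=f_0$ or $x=x_i^2$, both scores equal $t$. When $f=f_1$ and $x=x_i^1$, the class $c_0$ is mixed, so the negative is $x_i^2$ and has score $t$.

Two independent classes form a couple with probability at most $np^2$. Also $e^{-t}\le m^{-3}\le np^2$, because $nm\ge4$. Using $\ln(1+u)\le u$, we get $\E\,\ell(v^{\neq})\le ke^{-t}+knp^2\le2\varepsilon$. We have $1-\tau'\ge\frac12$ and $s_c(f)\le R^2$, and only the mixed classes can have nonzero covariance. Therefore
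\begin{equation}\label{eq:small}
\Lneq(f_0)\le4\varepsilon,\qquad\Lneq(f_1)\le4\varepsilon,\qquad s(f_0)=0,\qquad k\tau\,s(f_1)\le R^2\varepsilon .
\end{equation}

\emph{Step 3 (tasks contain many couples).} Let $G(\gT)$ be the number of couples contained in $\gT$. Apply \eqref{eq:sym} with $\lambda(\gT,c)$ the indicator that $c$ is mixed and its partner is in $\gT$. Keep only the event that $c_0$ is mixed, exactly one negative class lies in its couple, and that class is the pure one. On this event $J=0$. Since $(1-p)^{k-1}\ge1-kp\ge\frac12$,
\[
\omega\;\E_{\gT\sim\gD}\frac{G(\gT)}{|\gT|}\ge n\cdot\frac{3p}4\cdot k\cdot\frac p4\,(1-p)^{k-1}\ge\frac{3\varepsilon}{32}.
\]
There are $3n$ classes, so $1/\omega\ge\max\{1,k/(3n)\}\ge(1+k/n)/4\ge(1+k\tau)/4$. Hence
\begin{equation}\label{eq:couples}
\E_{\gT\sim\gD}\frac{G(\gT)}{|\gT|}\ge\frac3{128}(1+k\tau)\,\varepsilon .
\end{equation}

\emph{Step 4 (each couple is costly).} The function $f_0$ maps both classes of a couple to one vector, so any classifier is always wrong on at least one of them. Thus $\Err(\gT,f_0)\ge G(\gT)/|\gT|$. Part (a) follows from \eqref{eq:small} and \eqref{eq:couples}.

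Under $f_2$, the pure class of couple $i$ has mean $\sqrt t(e_i+e_i')$ and the mixed class has mean $\sqrt t(e_i+e_i'/3)$. A point of the mixed class equals $x_i^2$ with probability $\frac13$. The mean classifier then has margin $-2t/3$ against the pure class, and so has loss at least $2t/3=R^2/3$. Thus $L^\mu_{sup}(\gT,f_2)\ge\frac{R^2}9\,G(\gT)/|\gT|$. By \eqref{eq:couples} and \eqref{eq:small},
\[
\gL^\mu_{sup}(f_2)\ge\frac{(1+k\tau)R^2\varepsilon}{384}\ge\frac{1+k\tau}{1920}\Big(R^2\Lneq(f_1)+k\tau\,s(f_1)\Big).
\]
The output of an algorithm has the same law in both models. It is therefore either $f_2$ in model~1 with probability at least $\frac12$, or $f_1$ in model~2 with probability at least $\frac12$. This proves (b).
\end{proof}

\section{Fixed Tasks, Many Negative Samples and Other Losses}\label{sec:ext}

\subsection{Guarantees for a Fixed Task}

The average task depends on $k$, and the factor $1+k\tau$ in the lower bound comes from very unequal class probabilities. For a fixed task we can give a coefficient that \emph{decreases} with $k$.

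\begin{theorem}\label{thm:fixed}
For a task $\gT$, let $\rho_\gT=\min_{c\in\gT}\rho(c)$ and $\gamma_\gT=\ln2\cdot|\gT|\,\rho_\gT\,\big(1-(1-\rho_\gT)^k\big)$. With probability at least $1-\delta$, for all tasks $\gT$ and all $f\in\gF$,
\[
\max\Big\{\Err(\gT,\widehat f),\ \frac1\kappa L^\mu_{sup}(\gT,\widehat f)\Big\}\le\frac{\Delta(f)+\Gen}{\gamma_\gT}\le\frac{\Lneq(f)+\Gen}{\gamma_\gT}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Let $\rho$ be uniform on $n$ classes and take $\gT=\gC$. The coefficient is then $1/(\tau_k\ln2)$. It is at most $(1+n/k)/\ln2$ for all $k$, and at most $2.3$ for $k\ge n$. For the same task, \citet{Ash22} bound $L^\mu_{sup}(\gC,\widehat f_{un})$, up to constants and generalization error, by
\[
\frac{1}{1-\tau_k}\Big\lceil\frac{2(n-1)H_{n-1}}k\Big\rceil\Big(\Lneq(f)+\sqrt{k/n}\;s(f)\Big).
\]
That bound divides by the probability of no collision, while ours divides by the probability of a collision.

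\subsection{Effect of Many Negative Samples}

The benchmark $\Lneq(f)$ itself grows without bound as $k\to\infty$. At the price of a logarithmic factor, we can freeze it at $k=n$.

\begin{corollary}\label{cor:many}
Let $\rho$ be uniform on $n$ classes, and let $\Lambda(f)$ be the value of $\Lneq(f)$ with $n$ negative samples. For every $k\ge n$, with probability at least $1-\delta$, for all $f\in\gF$,
\[
\Err(\gC,\widehat f)\le2.3\,\Big(\Lambda(f)\Big(2+\ln_+\frac1{\Lambda(f)}\Big)+\Gen\Big).
\]
\end{corollary}

Only the generalization error depends on $k$ here. See Appendix~\ref{app:many} for the proof.

\subsection{Other Losses}

The factor $R^2$ can be avoided if the downstream scores are recalibrated. The bound on classification error also extends to the hinge benchmark, with no extra factor when $k=1$.

\begin{prop}\label{prop:other}
Each of the following holds with probability at least $1-\delta$, for all $f\in\gF$.
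\begin{enumerate}
\item[(a)] Let $q=\alpha\Lneq(f)+\eta\Gen$. For each task there is a classifier whose outputs depend only on the order of scores $W\widehat f(x)+\mathbf b$, such that the logistic loss averaged over $\gT\sim\gD$ is at most $q\,(3+\ln_+(1/q))$.
\item[(b)] Define $r_u(v)=\E H_N$ as in Lemma~\ref{lem:rank}, but with $\xi_i$ uniform on $[0,1]$, and let $\widehat f_u$ be its empirical minimizer. Then $\gE(\widehat f_u)\le H_k\big(\alpha L^{\neq}_{hinge}(f)+\eta\Gen\big)$, where $L^{\neq}_{hinge}$ is $\Lneq$ with the loss $(1-\min_iv_i)_+$ in place of $\ell$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:other}.

\section{Related Work}\label{sec:related}

The data model, the benchmark $\Lneq$, the deviation $s(f)$ and the passage to the mean classifier by Jensen's inequality are due to \citet{Arora19}. The closest refinement of their theorem is that of \citet{Ash22}, quoted in Section~\ref{sec:ext}. \citet{Nozawa21}, \citet{Bao22} and \citet{Awasthi22} avoid exponential growth in $k$ when bounding the supervised loss by the full loss $L_{un}$. \citet{Wang26} bound classification error through $L_{un}-\E\ln(1+J)$, with a coefficient determined by class multiplicities. Theorem~\ref{thm:logistic} uses the same centering to bound the logistic loss, and its square-root dependence on $k\tau$ for uniform classes already appears in \citet{Ash22}. By the example in Section~\ref{sec:optimal}, no analysis of the minimizer of $L_{un}$ can give Theorem~\ref{thm:main}. We do not improve the generalization error, which we take from \citet{Arora19} and \citet{Lei23}.

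\citet{Chuang20} correct for collisions by subtracting an estimate of their contribution. Their analysis assumes disjoint classes with a known uniform prior, and its approximation error decreases with the number of additional positive samples per anchor. We use one positive sample and make no assumption on the classes.

For $k=1$ the record loss is the sigmoid loss, which satisfies $r(v)+r(-v)=1$. Losses with this symmetry are known to cancel contamination in positive-unlabeled learning \citep{duPlessis14}, under label noise \citep{Ghosh15}, and in AUC maximization \citep{Charoenphakdee19}. The cancellation in Lemma~\ref{lem:collision} for $k=1$ is the same as in the last of these. \citet{Chuang22} use symmetry in contrastive learning to handle noisy positive pairs. Harmonic penalties on ranks come from the ranking literature \citep{Usunier09,Weston11}, as does smoothing ranks by perturbing scores \citep{Taylor08}. The count of records in Lemma~\ref{lem:rank} is classical \citep{Renyi62}. To our knowledge, the new parts are the two-sided bound of Lemma~\ref{lem:collision} for general $k$, the downstream guarantees without a deviation term, and the lower bound.

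\section{Conclusion}

Random negative samples do not force a contrastive learner to pay for variation inside a class. With a loss based on ranks, the learned representation competes with the best collision-free contrastive loss in the function class, and the coefficients have the optimal order.

Our lower bound is a worst case over class probabilities and requires $R^2\gtrsim\log(k/\tau)$. Its factor $R^2$ concerns proper algorithms and the mean classifier. We have not determined the optimal factor for the logistic loss of the best linear classifier. The record loss is not convex in the margins, and we have not studied its optimization or its empirical performance.

\begin{thebibliography}{99}\small

\bibitem[Arora et~al.(2019)]{Arora19}
S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis and N.~Saunshi. A theoretical analysis of contrastive unsupervised representation learning. \emph{ICML}, 2019. arXiv:1902.09229.

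\bibitem[Ash et~al.(2022)]{Ash22}
J.~T. Ash, S.~Goel, A.~Krishnamurthy and D.~Misra. Investigating the role of negatives in contrastive representation learning. \emph{AISTATS}, 2022. arXiv:2106.09943.

\bibitem[Awasthi et~al.(2022)]{Awasthi22}
P.~Awasthi, N.~Dikkala and P.~Kamath. Do more negative samples necessarily hurt in contrastive learning? \emph{ICML}, 2022. arXiv:2205.01789.

\bibitem[Bao et~al.(2022)]{Bao22}
H.~Bao, Y.~Nagano and K.~Nozawa. On the surrogate gap between contrastive and supervised losses. \emph{ICML}, 2022. arXiv:2110.02501.

\bibitem[Charoenphakdee et~al.(2019)]{Charoenphakdee19}
N.~Charoenphakdee, J.~Lee and M.~Sugiyama. On symmetric losses for learning from corrupted labels. \emph{ICML}, 2019. arXiv:1901.09314.

\bibitem[Chuang et~al.(2020)]{Chuang20}
C.-Y. Chuang, J.~Robinson, Y.-C. Lin, A.~Torralba and S.~Jegelka. Debiased contrastive learning. \emph{NeurIPS}, 2020. arXiv:2007.00224.

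\bibitem[Chuang et~al.(2022)]{Chuang22}
C.-Y. Chuang et al. Robust contrastive learning against noisy views. \emph{CVPR}, 2022.

\bibitem[du~Plessis et~al.(2014)]{duPlessis14}
M.~C. du Plessis, G.~Niu and M.~Sugiyama. Analysis of learning from positive and unlabeled data. \emph{NIPS}, 2014.

\bibitem[Ghosh et~al.(2015)]{Ghosh15}
A.~Ghosh, N.~Manwani and P.~S. Sastry. Making risk minimization tolerant to label noise. \emph{Neurocomputing}, 160, 2015.

\bibitem[Lei et~al.(2023)]{Lei23}
Y.~Lei, T.~Yang, Y.~Ying and D.-X. Zhou. Generalization analysis for contrastive representation learning. \emph{ICML}, 2023. arXiv:2302.12383.

\bibitem[Nozawa and Sato(2021)]{Nozawa21}
K.~Nozawa and I.~Sato. Understanding negative samples in instance discriminative self-supervised representation learning. \emph{NeurIPS}, 2021.

\bibitem[R\'enyi(1962)]{Renyi62}
A.~R\'enyi. Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand}, 8, 1962.

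\bibitem[Taylor et~al.(2008)]{Taylor08}
M.~Taylor, J.~Guiver, S.~Robertson and T.~Minka. SoftRank: optimizing non-smooth rank metrics. \emph{WSDM}, 2008.

\bibitem[Usunier et~al.(2009)]{Usunier09}
N.~Usunier, D.~Buffoni and P.~Gallinari. Ranking with ordered weighted pairwise classification. \emph{ICML}, 2009.

\bibitem[Wang et~al.(2026)]{Wang26}
J.~Wang, Q.~Ma, X.~Zhou, G.~Hu, H.~Li and X.~Liu. Internal discrepancy for contrastive learning: generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

\bibitem[Weston et~al.(2011)]{Weston11}
J.~Weston, S.~Bengio and N.~Usunier. WSABIE: scaling up to large vocabulary image annotation. \emph{IJCAI}, 2011.

\bibitem[Yellott(1977)]{Yellott77}
J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15, 1977.

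\end{thebibliography}

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:props}}\label{app:props}

Fix $\pi$. Write $w_j=e^{-v_{\pi(j)}}$, $S_j=w_1+\dots+w_j$ with $S_0=0$, and $u_j=w_j/(1+S_{j-1})$. The sum in \eqref{eq:record} is $\sum_ju_j/(1+u_j)$, while $\ell(v)=\sum_j\ln(1+u_j)$ by telescoping. For $u>0$,
\[
1\le\frac{\ln(1+u)}{u/(1+u)}=\ln(1+u)+\frac{\ln(1+u)}u\le\ln(1+u)+1 .
\]
The left inequality gives $r\le\ell$. If $\min_iv_i\ge-2R^2$, then $u_j\le e^{2R^2}$, so $\ln(1+u_j)+1\le2R^2+\ln2+1\le\kappa$. This gives $\ell\le\kappa r$.

For the Lipschitz bound, subtract $h$ from every coordinate of $v$. The sum in \eqref{eq:record} becomes $\sum_jw_j/(e^{-h}+S_j)$. Its derivative in $h$ is
\[
e^{-h}\sum_j\frac{w_j}{(e^{-h}+S_j)^2}\le e^{-h}\int_{e^{-h}}^\infty\frac{du}{u^2}=1 .
\]
By Lemma~\ref{lem:rank}, $r$ is nonincreasing in each coordinate. With $h=\|v-v'\|_\infty$ we get $r(v')\le r(v-h\one)\le r(v)+h$. Exchanging $v$ and $v'$ finishes the proof.\qed

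\subsection{Generalization Bound}\label{app:gen}

Both cited results concern a loss with values in $[0,K]$. For a loss that is $1$-Lipschitz in $\|\cdot\|_2$, Lemma A.2 of \citet{Arora19} bounds the excess risk of the empirical minimizer by
\[
O\Big(\frac{R\sqrt k\,\gR_\gS(\gF)}M+K\sqrt{\frac{\log(2/\delta)}M}\Big).
\]
For a loss that is $1$-Lipschitz in $\|\cdot\|_\infty$, the generalization theorem in Section 4.2 of \citet{Lei23} bounds population risk minus empirical risk, uniformly over $\gF$, by
\[
O\Big(\frac{R\log^2(2RMk)\,\gR^*_\gS(\gF)}{M\sqrt k}+\frac{R^2}{\sqrt M}+K\sqrt{\frac{\log(2/\delta)}M}\Big).
\]
Each holds with probability at least $1-\delta$. The second becomes an excess risk bound after applying Hoeffding's inequality to one fixed function whose risk is within $R^2/\sqrt M$ of the infimum.

The loss $\psi$ of Lemma~\ref{lem:gen} is $1$-Lipschitz in both norms. It varies by at most $4R^2$ on the cube $[-2R^2,2R^2]^k$, which contains all margin vectors. Subtract its minimum on the cube and truncate the result to $[0,4R^2]$. This preserves the Lipschitz property, the minimizers and all differences of risks. So both results apply with $K=4R^2$, and a union bound gives \eqref{eq:gen}.\qed

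\subsection{Proof of Theorem~\ref{thm:logistic}}\label{app:logistic}

By Lemma~\ref{lem:gen} with $\psi=\ell$, it suffices to show that every $f\in\gF$ satisfies
\[
\omega\,\gL^\mu_{sup}(f)\le L_{un}(f)-\E\ln(1+J)\le(1-\tau')\Lneq(f)+k\tau\,s(f).
\]
For both inequalities we first condition on the classes and on $x$.

For the lower bound, let $Z=\sum_{c\in Q\setminus c_0}e^{f(x)^T(\mu_c-\mu_{c_0})}$. Apply Jensen's inequality in $z_0,\dots,z_k$, and drop repeated copies of the classes other than $c_0$. The conditional expectation of $\ell(v)$ is then at least
\[
\ln(1+J+Z)=\ln(1+J)+\ln\Big(1+\frac Z{1+J}\Big)\ge\ln(1+J)+\frac{\ln(1+Z)}{1+J},
\]
where the last step uses concavity. The average of $\ln(1+Z)$ over $x$ is $\lambda_f^\mu(Q,c_0)$, so \eqref{eq:sym} gives the claim.

For the upper bound, we have
\[
\ell(v)\le\ell(v^{\neq})+\ell(v^=)\le\ell(v^{\neq})+\ln(1+J)+\Big(\sum_{i\in I}(-v_i)_+^2\Big)^{1/2}.
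\]
Each $v_i$ with $i\in I$ is conditionally symmetric about $0$, with variance $2f(x)^T\Sigma(f,c_0)f(x)$. By Jensen's inequality, the last term has conditional expectation at most $\sqrt{J\,\|\Sigma(f,c_0)\|_2}\,\|f(x)\|$. Its expectation is therefore at most
\[
\E\big[\sqrt J\,s_{c_0}(f)\big]\le\E\big[J\,s_{c_0}(f)\big]=k\tau\,s(f).
\]
If $\rho$ is uniform, then $J$ is independent of $c_0$ and $\E s_{c_0}(f)=s(f)$. In that case the left side is also at most $\sqrt{k\tau}\,s(f)$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

By \eqref{eq:erm} and Lemmas~\ref{lem:oneshot} and~\ref{lem:collision}, it suffices to prove $\gamma_\gT L_{one}(\gT,f)\le\Delta(f)$ for every $f$. We use the notation from the proof of Lemma~\ref{lem:collision}.

Condition on $c_0=c$, on $x$ and on $y_0$. For each class $c'$, let $p_{c'}$ be the probability that $f(x)^Tf(z)+\xi>y_0$, for a fresh $z\sim\gD_{c'}$ and a fresh Gumbel $\xi$. Put
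\[
a=\rho(c)\,p_c\le\rho(c),\qquad b=\sum_{c'\ne c}\rho(c')\,p_{c'}\le1-\rho(c).
\]
The negatives are independent of $(c_0,x,y_0)$, so conditionally $A\sim\mathrm{Bin}(k,a)$ and $A+B\sim\mathrm{Bin}(k,a+b)$. From $H_N=\int_0^1\frac{1-(1-t)^N}t\,dt$ we get
\begin{equation}\label{eq:bin}
\E H_{\mathrm{Bin}(k,u)}=\int_0^1\frac{1-(1-ut)^k}t\,dt=\int_0^ug_k(t)\,dt,\qquad g_k(t):=\frac{1-(1-t)^k}t .
\end{equation}
Hence \eqref{eq:delta} becomes
\begin{equation}\label{eq:integral}
\Delta(f)=\E\int_a^{a+b}g_k(t)\,dt .
\end{equation}
The function $g_k(t)=\sum_{j=0}^{k-1}(1-t)^j$ is nonnegative and nonincreasing on $[0,1]$. Thus
\[
\int_a^{a+b}g_k\ge\int_{\rho(c)}^{\rho(c)+b}g_k\ge\big(1-(1-\rho(c))^k\big)\ln\Big(1+\frac b{\rho(c)}\Big).
\]
Both $1-(1-u)^k$ and $u\ln(1+b/u)$ are nondecreasing in $u\in(0,1]$. Weighting by $\rho(c)$ and keeping only the classes $c\in\gT$ gives
\[
\Delta(f)\ge\frac{\gamma_\gT}{|\gT|}\sum_{c\in\gT}\E\Big[\log_2\Big(1+\frac b{\rho_\gT}\Big)\ \Big|\ c_0=c\Big].
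\]

It remains to show that each summand is at least $\lambda^r_f(\gT,c)$. Draw one perturbed score from each class in $\gT\setminus c$, and let $N$ count those above $y_0$. Then $\lambda^r_f(\gT,c)=\E[H_N\mid c_0=c]$ by Lemma~\ref{lem:rank}. Given $x$ and $y_0$, the mean of $N$ is $\sum_{c'\in\gT\setminus c}p_{c'}\le b/\rho_\gT$. Finally, $H_N\le\log_2(1+N)$, because $1/j\le\log_2(1+1/j)$ for $j\ge1$. Jensen's inequality completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:many}}\label{app:many}

Write $\Lambda=\Lambda(f)>0$. By Theorem~\ref{thm:fixed}, it suffices to show $\Delta(f)\le\Lambda(2+\ln_+(1/\Lambda))$. Keep the notation of Appendix~\ref{app:fixed}, and set $V=p_{c_0}=na$ and $Y=\ln(1+nb)$. Their joint law does not depend on $k$.

Since $(1-t)^n\le1/(1+nt)$, we have $g_n(t)\ge n/(1+nt)$. So \eqref{eq:bin} gives $\E Y\le\E H_{\mathrm{Bin}(n,b)}$. The right side is $\E H_B$ for tuples with $n$ negatives, which is at most $\Lambda$ by the proof of Lemma~\ref{lem:collision}.

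Let $\theta=\min\{1,\Lambda\}$ and $V'=\max\{V,\theta\}$. Since $g_k(t)\le1/t$, equation \eqref{eq:integral} gives
\[
\Delta(f)\le\E\ln\Big(1+\frac{nb}V\Big)\le\E\ln\frac{V'}V+\E\ln\Big(1+\frac{nb}{V'}\Big)\le\E\ln\frac{V'}V+\E\frac Y{V'} .
\]
The last step is Bernoulli's inequality, as $V'\le1$.

Given $(c_0,x)$, the variable $V$ is the survival function of the continuous variable $y_0$, evaluated at $y_0$. It is therefore uniform on $(0,1)$. Hence $\ln(V'/V)$ has conditional mean $\theta$, and $1/V'$ has conditional mean $1+\ln(1/\theta)$. Moreover, given $(c_0,x)$, the variable $Y$ is a nonincreasing function of $y_0$ and $1/V'$ is a nondecreasing one. Their conditional covariance is thus nonpositive, by Chebyshev's association inequality. We conclude that
\[
\Delta(f)\le\theta+\Lambda\big(1+\ln(1/\theta)\big)\le\Lambda\big(2+\ln_+(1/\Lambda)\big).
\]
\qed

\subsection{Proof of Proposition~\ref{prop:other}}\label{app:other}

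(a) Let $\theta=\min\{1,q\}$. Order the classes by the random scores in the proof of Lemma~\ref{lem:oneshot}. Output $0$ for the top class, and $\ln\frac{\theta}{j(j+1)}$ for the class that has $j\ge1$ classes above it. The exponentials of these outputs sum to at most $1+\theta$. If $N$ classes lie above the label, the logistic loss is therefore at most
\[
\theta+\one\{N\ge1\}\ln(1/\theta)+2\ln(N+1)\le\theta+\big(2+\ln(1/\theta)\big)H_N .
\]
By \eqref{eq:one}, the mean of $H_N$ over tasks, classifiers and test points is at most $q$. For each task, fix a realization of the classifier that is no worse than its mean. The average loss is then at most $q(3+\ln_+(1/q))$.

(b) The proofs of $\Err\le L_{one}$ and of $\omega\gL_{one}(f)\le\Delta(f)\le\E\,r(v^{\neq})$ use only the representation $r(v)=\E H_N$ with i.i.d.\ continuous noise. They therefore hold for $r_u$.

Let $v$ have at most $k$ coordinates. With uniform noise, $N\ge1$ implies $\xi_0<1-\min_iv_i$. Hence
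\[
r_u(v)\le H_k\,\Prob[N\ge1]\le H_k\,\big(1-\min_iv_i\big)_+ .
\]
Subtracting $h\ge0$ from all margins is the same as shifting $\xi_0$ by $-h$, which moves its law by at most $h$ in total variation. Since $0\le H_N\le H_k$, we get $r_u(v-h\one)\le r_u(v)+H_kh$. By monotonicity, $r_u$ is $H_k$-Lipschitz for $\|\cdot\|_\infty$. Apply Lemma~\ref{lem:gen} to $r_u/H_k$ and conclude as in the proof of Theorem~\ref{thm:main}.\qed

\end{document}
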